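\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathbf E}
\newcommand{\cE}{\mathcal E}
\newcommand{\sM}{\mathsf M}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\medskip\noindent\underline{\bf Step #1:}\ }

\title{Convergence of the Multi-marginal Schr\"odinger Bridge with Marginal Constraints from SDEs on Singular State Spaces}
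\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multi-marginal Schr\"odinger bridge (MSB) whose constraints are the marginals, at $m+1$ equally spaced times, of a gradient diffusion on an arbitrary compactly supported probability measure $\mu$ in $\R^d$. The measure may be carried by a manifold, a tree or a fractal. The bridge is computed with the ambient Brownian motion and may have infinite entropy. The potential is assumed bounded and Lipschitz in time, with no regularity in space, and the initial density relative to equilibrium is assumed Sobolev and bounded above and away from zero. We prove that, for every $\mu$, the MSB converges weakly on path space to the law of the diffusion as $m\to\infty$ along a set of logarithmic density one. If $\mu$ is doubling, the whole sequence converges. An example on an interval shows that exceptional values of $m$ do occur in general. In particular, along such a set of bandwidths, powers of the Sinkhorn-normalized Gaussian kernel of any compactly supported probability measure converge to the heat semigroup of its Cheeger energy.
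\end{abstract}

\section{Introduction}

Schr\"odinger bridges with many marginal constraints are a basic tool for reconstructing trajectories from population snapshots \cite{WOT,LZKS,CZHS}. Yao, Kim and Schiebinger \cite{YKS25} justified the method for a smooth, time-dependent gradient SDE on the flat torus: the bridge through its marginals converges to its law at rate $O(m^{-1})$ in KL divergence.

That result, and the later work described in Section~\ref{sec:lit}, require the true process to have finite entropy with respect to the reference Brownian motion. This is a serious restriction in the motivating application, where cells occupy a thin and branching subset of gene expression space. The theory of \cite{LZKS} allows a smooth manifold as state space, but it takes the Brownian motion of that manifold as the reference. In practice the state space is unknown, and the bridge is computed with the Euclidean cost. On a thin state space every admissible law then has infinite entropy, and the variational principle that should identify the limit gives no information.

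This paper shows that the Euclidean bridge nevertheless recovers the intrinsic dynamics. The state space is described by an arbitrary compactly supported measure. It need not be smooth or rectifiable, have a dimension, or satisfy a Poincar\'e inequality. See Theorem~\ref{thm:main}.

\subsection{Multi-marginal Schr\"odinger bridge}

We use the following notation.
\begin{itemize}
\item $\Omega=C([0,1];\R^d)$, with canonical process $X$ and filtration $(\mathcal F_t)$. The time horizon and the temperature both equal $1$, which can be arranged by rescaling time and space.
\item $\mu$ is a Borel probability measure on $\R^d$ with compact support. It is \emph{doubling} if $\mu(B(x,2r))\le C\mu(B(x,r))$ for all $x\in\supp\mu$ and $r>0$.
\item \emph{Smooth} means $C^\infty$ with compact support. We write $\delta f(x,y)=f(y)-f(x)$.
\item For finite measures $p,q$, let $\KL(p\,\|\,q)=\int\log\frac{{\rm d}p}{{\rm d}q}\dd p-|p|+|q|$ and $\Hel^2(p,q)=\int(\sqrt{{\rm d}p}-\sqrt{{\rm d}q})^2$. Then $\Hel^2\le\KL$.
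\item A set $S\subset\mathbb N$ has \emph{logarithmic density one} if $\sum_{m\in S,\,m\le M}m^{-1}\sim\log M$ as $M\to\infty$.
\end{itemize}

For compactly supported probability measures $\nu,\nu'$, let $\pi_\eps(\nu,\nu')$ be the coupling that minimizes
\begin{equation}\label{eq:eot}
\int\frac{|x-y|^2}{2\eps}\dd\pi+\KL(\pi\,\|\,\nu\otimes\nu').
\end{equation}
Given a curve $(\rho_t)_{t\in[0,1]}$, put $\eps=1/m$ and $t_j=j\eps$. The \emph{multi-marginal Schr\"odinger bridge} $\widehat R^m$ is the law on $\Omega$ under which $(X_{t_j})_j$ is the Markov chain with consecutive couplings $\pi_\eps(\rho_{t_j},\rho_{t_{j+1}})$, joined by independent Brownian bridges. When the marginals have finite entropy, $\widehat R^m$ minimizes the entropy relative to reversible Brownian motion subject to these $m+1$ marginals, as in \cite{YKS25,LZKS}. The definition through \eqref{eq:eot} is the one used in computations, and it also makes sense for singular marginals.

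\subsection{Convergence with marginal constraints from an SDE on a singular space}

We first recall the Sobolev space of a measure \cite{BBS,Zhikov}. Let $\mathcal G$ be the closure of $\{(f,\nabla f):f\text{ smooth}\}$ in $L^2(\mu)\times L^2(\mu;\R^d)$, and let $H^1(\mu)$ be its projection on the first factor. The space $\{G:(0,G)\in\mathcal G\}$ is closed and is stable under multiplication by smooth functions. It therefore equals $(I-\Pi)L^2(\mu;\R^d)$ for a measurable field $\Pi(x)$ of orthogonal projections. The \emph{tangential gradient} of $f\in H^1(\mu)$ is $Df=\Pi G$, for any $G$ with $(f,G)\in\mathcal G$. Thus $Df=\Pi\nabla f$ for smooth $f$, and
\begin{equation}\label{eq:approx}
\text{for each $f\in H^1(\mu)$ there are smooth $f_n$ with $f_n\to f$ and $\nabla f_n\to Df$ in $L^2(\mu)$.}
\end{equation}
The operator $D$ is closed from $L^2(\mu)$ to $\Pi L^2(\mu;\R^d)$. It obeys the chain rule and, for bounded functions, the product rule. We write $-\dv$ for its adjoint and $\Delta_\mu=\dv D$. Up to normalization, $\int|Df|^2\dd\mu$ is the Cheeger energy of $(\R^d,|\cdot|,\mu)$ \cite{Cheeger,DLP}. Let $B^\mu$ denote the Brownian motion of $\mu$, with generator $\frac12\Delta_\mu$.

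\begin{assumption}\label{ass}
$\Psi:[0,1]\times\R^d\to\R$ is bounded and Borel, and $|\Psi(t,x)-\Psi(s,x)|\le C|t-s|$. Put $\mu_t=e^{2\Psi(t,\cdot)}\mu$. The initial law is $\rho_0=g_0\mu_0$, where $g_0\in H^1(\mu)$ is bounded above and away from zero.
\end{assumption}

We consider the SDE
\begin{equation}\label{eq:sde}
{\rm d}Z_t=D\Psi(t,Z_t)\dd t+{\rm d}B^\mu_t,\qquad Z_0\sim\rho_0 .
\end{equation}
Since $\Psi$ need not be differentiable, \eqref{eq:sde} is understood through its Kolmogorov equations. For all $\psi\in H^1(\mu)$ and almost all times, these read
\begin{align}
\frac{\rm d}{{\rm d}t}\int\psi\,g_t\dd\mu_t&=-\frac12\int D\psi\cdot Dg_t\dd\mu_t,\label{eq:fwd}\\
\int\psi\,\partial_s\varphi_s\dd\mu_s&=\frac12\int D\psi\cdot D\varphi_s\dd\mu_s\quad(s<t),\qquad\varphi_t=f,\label{eq:bwd}
\end{align}
where $f$ is smooth. The forms are symmetric and Lipschitz in time. Galerkin's method, tested with the time derivative, therefore gives unique solutions in $H^1({\rm d}t;L^2(\mu))\cap L^2({\rm d}t;H^1(\mu))$; see also \cite{ADLO}. By the maximum principle, $g$ is bounded above and away from zero.

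Put $\rho_t=g_t\mu_t$ and $P_{s,t}f=\varphi_s$. The \emph{law of the SDE} is the measure $R^*$ on $\Omega$ with marginals $\rho_t$ such that
\begin{equation}\label{eq:mp}
\E_{R^*}[f(X_t)\mid\mathcal F_s]=(P_{s,t}f)(X_s)\qquad\text{for all $s<t$ and all smooth $f$.}
\end{equation}
These conditions determine the finite-dimensional distributions, so $R^*$ is unique. Its existence is a by-product of our proof.

If $\mu$ is the normalized volume of a compact submanifold and $\Psi$ is smooth, then \eqref{eq:sde} is the usual gradient SDE on that manifold. For the uniform measure on a Lipschitz domain, $B^\mu$ is reflected Brownian motion. For the length measure on a finite tree with straight edges, it is Brownian motion with Kirchhoff conditions at the branch points. All three measures are doubling.

\begin{theorem}\label{thm:main}
Let $\mu$ be any compactly supported probability measure on $\R^d$, and suppose Assumption~\ref{ass} holds. Let $\widehat R^m$ be the bridge through the marginals $\rho_{j/m}$, $0\le j\le m$, of \eqref{eq:sde}.
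\begin{enumerate}
\item[(i)] There is a set $S\subset\mathbb N$ of logarithmic density one, depending on $\mu,\Psi,\rho_0$, such that $\widehat R^m\to R^*$ weakly on $\Omega$ as $m\to\infty$ in $S$.
\item[(ii)] If $\mu$ is doubling, one can take $S=\mathbb N$.
\end{enumerate}
\end{theorem}

The theorem gives no rate. The bridge is given only the marginals, and it finds the tangent spaces, the boundary conditions and the branching rules by itself. The exceptional set in (i) is a real feature of the problem.

\begin{theorem}\label{thm:counter}
There is a probability measure $\mu$ on $[-1,1]$, with a bounded positive density, such that for $\Psi=0$ and $\rho_0=\mu$ the sequence $\widehat R^m$ does not converge weakly.
\end{theorem}

Stationary marginals already give a statement of independent interest. Let $K^\mu_\eps$ be the Markov operator of the coupling $\pi_\eps(\mu,\mu)$. It is the Gaussian kernel on $\mu$, normalized to be doubly stochastic.

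\begin{corollary}\label{cor}
For every compactly supported probability measure $\mu$ on $\R^d$ there is a set $S$ of logarithmic density one such that, for all $t\ge0$ and $f\in L^2(\mu)$,
\[
(K^\mu_{1/m})^{\lfloor mt\rfloor}f\longrightarrow e^{t\Delta_\mu/2}f\quad\text{in $L^2(\mu)$, as $m\to\infty$ in $S$.}
\]
If $\mu$ is doubling, one can take $S=\mathbb N$.
\end{corollary}

Theorem~\ref{thm:main} will be deduced from estimates on a single interval. Let $\nu$ be a compactly supported probability measure and $G(z)=e^{-|z|^2/2\eps}$. By the product structure of entropic plans \cite{Nutz} and by symmetry, $\sigma=\pi_\eps(\nu,\nu)$ has the form
\begin{equation}\label{eq:self}
\sigma({\rm d}x,{\rm d}y)=G(x-y)\,\alpha({\rm d}x)\,\alpha({\rm d}y),\qquad\alpha=\nu/u,\quad u=G*\alpha .
\end{equation}
Its transition kernel $\kappa(x,{\rm d}y)=G(x-y)\alpha({\rm d}y)/u(x)$ is defined for every $x\in\R^d$. Let $K$ be the corresponding operator, and let $A(x)$ be $\eps^{-1}$ times the covariance matrix of $\kappa(x,\cdot)$. Finally, put
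\[
N_s(x)=\int e^{-|x-y|^2/2s}\,\mu({\rm d}y).
\]

\begin{theorem}[One interval]\label{thm:one}
Let $\nu,\nu'$ be probability measures whose densities with respect to $\mu$ lie in $[L^{-1},L]$. With $C$ depending only on $d$ and $L$, the following hold.
\begin{enumerate}
\item[(a)] $0\le K\le I$ on $L^2(\nu)$, and $\int e^{|x-y|^2/4\eps}\dd\sigma\le2^{d/2}$.
\item[(b)] For every bounded Lipschitz vector field $w$,
\[
\int\big(w(x)\cdot(y-x)\big)^2\dd\sigma\le\eps\int|w|^2\dd\nu+C\|w\|_\infty{\rm Lip}(w)\,\eps^{3/2}.
\]
\item[(c)] $\|A(x)\|\le C\big(1+\log\big(N_{4\eps}(x)/N_{\eps/2}(x)\big)\big)$ for every $x\in\R^d$.
\item[(d)] If $(\gamma_r)_{r\in[0,\eps]}$ is a random absolutely continuous curve with $\gamma_0\sim\nu$, $\gamma_\eps\sim\nu'$ and $\E\int|\dot\gamma_r|^2\dd r<\infty$, then
\[
\KL\big(\pi_\eps(\nu,\nu')\,\|\,\sigma\big)\le\KL(\nu'\,\|\,\nu)+\frac1\eps\,\E\int_0^\eps(\gamma_\eps-\gamma_r)\cdot A(\gamma_r)\dot\gamma_r\dd r .
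\]
\end{enumerate}
\end{theorem}

Two features matter. First, the leading constant in (b) is exactly $1$ for every measure. This one inequality gives both the upper and the lower bound on the limiting Dirichlet form. Second, the logarithm in (c) telescopes over dyadic scales, which is the source of the set $S$.

\subsection{Related literature}\label{sec:lit}

Our starting point is the following result.

\begin{proposition}[Theorem 1.1 of \cite{YKS25}]
Let $R^*$ be the law of a gradient SDE on the flat torus, with potential in $C^{2,4}$ and initial law of finite entropy. For equally spaced times, $\KL(R^*\,\|\,\widehat R^m)=O(m^{-1})$.
\end{proposition}

It extends work of Agarwal, Harchaoui, Mulcahy and Pal \cite{AHMP} on time-independent potentials; see also \cite{MP}. For smooth positive marginals on the torus, Tangpi, Wong and Zhang \cite{TWZ} obtain the rate $O(m^{-2})$. Yao, Kim and Schiebinger \cite{YKS26} prove stability in the marginals around a smooth curve. Qualitative convergence under a finite entropy hypothesis is also known; see \cite[Proposition 3.3]{TWZ} and the references there. None of these results applies when $R^*$ is singular with respect to the reference.

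On smooth manifolds, Smolyanov, von Weizs\"acker and Wittich \cite{SWW} identify the limit of ambient Brownian motion pinned to the manifold at finely spaced times. Convergence of doubly stochastic kernels to a weighted Laplacian is known for smooth densities in smooth geometries \cite{MC,WR,CL}. Corollary~\ref{cor} removes the smoothness assumptions, but it has no rate and does not treat sampling error.

On rough spaces, the recovery of a Sobolev energy from nonlocal energies is the subject of formulas of Bourgain--Brezis--Mironescu type \cite{BBM}. Sturm \cite{Sturm} constructs diffusions from subsequential $\Gamma$-limits of such energies. Under doubling, and in some cases a Poincar\'e inequality, various approximate energies are comparable to the Cheeger energy up to constants \cite{ACD,DS}. Exact formulas are known under further assumptions on the tangent spaces \cite{Gorny}. We know of no earlier result that identifies the limit of a nonlocal scheme exactly for an arbitrary compactly supported measure in $\R^d$.

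Several ideas in the proof are borrowed. Positive definiteness of the Gaussian kernel is central to the theory of Sinkhorn divergences \cite{Feydy,LLMST}. The Fourier argument for Theorem~\ref{thm:one}(b) parallels Banaszczyk's variance bound for lattice Gaussians \cite{Ban}. The competitor in (d) is a shadow in the sense of Eckstein and Nutz \cite{EN}. Step 3 below is in the spirit of Mosco convergence \cite{Mosco}, and Step 4 uses the decomposition of Lyons and Zheng \cite{LZ}. The tilting in Step 5 is a discrete form of the entropy comparison in \cite[Theorem 2.1]{LZKS}. We also use the superposition principle.

\begin{proposition}[Theorem 8.2.1 of \cite{AGS}]\label{prop:sup}
Let $(\rho_t)$ be a weakly continuous curve of probability measures that solves $\partial_t\rho+\nabla\cdot(\rho v)=0$, with $\int_0^1\!\int|v_t|^2\dd\rho_t\dd t<\infty$. Then there is a law $\eta$ on absolutely continuous curves $\gamma$ under which $\gamma_t\sim\rho_t$ for all $t$, and $\dot\gamma_t=v_t(\gamma_t)$ for almost all $t$.
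\end{proposition}

\section{Proof of Main Results}

Since the Brownian reference may have infinite entropy, we compare each step of the bridge with the symmetric plan from the current marginal to itself. Section~\ref{sec:many} proves Theorem~\ref{thm:main} from Theorem~\ref{thm:one}. After selecting good values of $m$ (Step 1), we bound the entropy of this comparison with the sharp constant (Step 2) and find the limit of the symmetric Dirichlet forms (Step 3). Tightness (Step 4) and identification of the limit (Step 5) follow. Section~\ref{sec:one} proves Theorem~\ref{thm:one}, and Section~\ref{sec:rest} proves the remaining statements.

\subsection{Proof of Theorem~\ref{thm:main} assuming Theorem~\ref{thm:one}}\label{sec:many}

Constants $C$ may depend on $d,\mu,\Psi,\rho_0$ and, from Step 2 on, on the sequence fixed in Step 1. They never depend on $m$.

Write $\rho_t=h_t\mu$. The density $h$ is bounded above and away from zero, and $\partial_th\in L^2({\rm d}t\otimes\mu)$. For a vector field $w$, put $\|w\|^2=\int_0^1\!\int|w_t|^2\dd\rho_t\dd t$. Let
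\[
\theta=-\tfrac12\log g,\qquad v=D\theta .
\]
Then $\theta$ is bounded, $\|v\|<\infty$ and $\Pi v=v$. So \eqref{eq:fwd} is the continuity equation
\begin{equation}\label{eq:ce}
\frac{\rm d}{{\rm d}t}\int f\dd\rho_t=\int\nabla f\cdot v_t\dd\rho_t\qquad(f\text{ smooth}).
\end{equation}
Take $\eta$ from Proposition~\ref{prop:sup}, and let $\EE$ denote integration over $(t,\gamma)$ against ${\rm d}t\otimes\eta$.

Put $\pi_j=\pi_\eps(\rho_{t_j},\rho_{t_{j+1}})$ and $\sigma_j=\pi_\eps(\rho_{t_j},\rho_{t_j})$. Let $\kappa_j,K_j,A_j$ be the objects attached to $\sigma_j$. Whenever $t$ and $j$ appear in the same formula, $j$ is the index with $t\in[t_j,t_{j+1})$.

\step{1} \emph{Good sequences.} For $k\ge1$ define
\[
\Lambda_k=1+\log\frac{N_{2^{2-k}}}{N_{2^{-2-k}}},\qquad O_k=\big\{x:N_{2^{-2-k}}(x)<2^{-(d+10)k}\big\}.
\]
We claim that
\begin{equation}\label{eq:scales}
\int e^{\Lambda_k}\dd\mu\le C,\qquad\mu(O_k)\le C2^{-10k},\qquad\sum_{k=1}^n\Lambda_k\one_{O_k^c}\le Cn\quad\text{everywhere}.
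\end{equation}
Tile $\R^d$ by cubes $Q$ of side $2^{-k/2}$. On $Q$ we have $N_{2^{-2-k}}\ge c\mu(Q)$. Hence $\int e^{\Lambda_k}\dd\mu\le C\sum_Q\sup_QN_{2^{2-k}}\le C$. Also, a cube that meets $O_k$ has mass at most $C2^{-(d+10)k}$, and at most $C2^{dk/2}$ cubes have positive mass. This gives the second bound. For the third, fix $x$ and let $l\le n$ be the largest index with $x\notin O_l$, if there is one. Since $N_s$ increases with $s$ and is at most $1$, telescoping gives
\[
\sum_{k\le l}\Lambda_k(x)\le l+4\log\frac1{N_{2^{-2-l}}(x)}\le Cl .
\]

For $m\ge2$ put $k=\lfloor\log_2m\rfloor$, $\Lambda=\Lambda_k$ and $O=O_k$. By Theorem~\ref{thm:one}(c) and the compactness of the support,
\begin{equation}\label{eq:Abound}
\|A_j\|\le C\Lambda,\qquad\|A_j\|\le C/\eps,\qquad\mu(O)\le C\eps^{10}.
\end{equation}

Fix a countable family $(V_i)$ of nonzero fields that is dense in the domain of $\dv$ for the graph norm; it is empty if $\Pi=0$. Let $\gamma^*_t$ be the supremum of the averages of $|\dot\gamma|$ over subintervals of $[0,1]$ containing $t$. Put
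\[
\sM(t,\gamma)=1+(\gamma_t^*)^2+\sum_i2^{-i}\frac{|V_i(\gamma_t)|^2}{\|V_i\|^2_{L^2(\mu)}}.
\]
By the Hardy--Littlewood inequality, $\EE\,\sM<\infty$. Call a sequence $m\to\infty$ \emph{good} if
\begin{equation}\label{eq:good}
\lim_{N\to\infty}\ \sup_m\ \EE\big[(\Lambda\one_{O^c})(\gamma_t)\;\sM\,\one_{\{\sM>N\}}\big]=0 .
\end{equation}
By \eqref{eq:scales}, $\Lambda$ is bounded in $L^2(\mu)$. Splitting according to whether $\sM>N$, we see that along a good sequence $\EE[(\Lambda\one_{O^c})(\gamma_t)\,\sM]$ is bounded, and
\begin{equation}\label{eq:dom}
\EE\big[(\Lambda\one_{O^c})(\gamma_t)\,|\chi_m|\big]\to0\qquad\text{whenever $|\chi_m|\le C\sM$ and $\chi_m\to0$ in measure.}
\end{equation}

If $\mu$ is doubling, summation over dyadic annuli shows that $N_s(x)$ is comparable to $\mu(B(x,\sqrt s))$ on $\supp\mu$. Then $\Lambda_k\le C$ on $\supp\mu$, so the whole sequence is good.

For general $\mu$, let $b_k(N)$ be the expectation in \eqref{eq:good}, which depends on $m$ only through $k$. By \eqref{eq:scales}, $\sum_{k\le n}b_k(N)\le Cn\,\EE[\sM\one_{\{\sM>N\}}]$. Given $\beta\in(0,1)$, choose $N_i$ with $C\,\EE[\sM\one_{\{\sM>N_i\}}]\le\beta4^{-i}$, and put
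\[
\mathcal K_\beta=\{k:\ b_k(N_i)\le2^{-i}\text{ for all }i\ge1\}.
\]
By Markov's inequality, $\mathcal K_\beta$ omits at most $\beta n$ of the first $n$ integers. The integers $m$ with $\lfloor\log_2m\rfloor\in\mathcal K_\beta$ form a good sequence.

In Steps 2--5, all limits are taken along a fixed good sequence.

\step{2} \emph{The entropy bound.} We will prove that
\begin{equation}\label{eq:ent}
\limsup\sum_j\KL(\pi_j\,\|\,\sigma_j)\le\frac12\|v\|^2,\qquad\sum_j\KL(\pi_j\,\|\,\sigma_{j+1})\le C .
\end{equation}

We first show that, if a field $w$ satisfies $|w_t(\gamma_t)|^2\le C\sM$, then
\begin{equation}\label{eq:cov}
\int_0^1\Big(\int_{O^c}w_t\cdot A_jw_t\dd\rho_t-\int|w_t|^2\dd\rho_t\Big)_+\dd t\to0 .
\end{equation}
Suppose that $w$ is smooth. A variance is at most a second moment, so Theorem~\ref{thm:one}(b) gives
\[
\int w_t\cdot A_jw_t\dd\rho_{t_j}\le\int|w_t|^2\dd\rho_{t_j}+C_w\sqrt\eps .
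\]
Replacing $\rho_{t_j}$ by $\rho_t$ on both sides costs at most $C_w\|\Lambda\|_{L^2(\mu)}\|h_t-h_{t_j}\|_{L^2(\mu)}$, which tends to $0$ uniformly in $t$. So \eqref{eq:cov} holds for smooth $w$. It extends to bounded $w$ by approximation in $L^4$, because $\Lambda$ is bounded in $L^2(\mu)$. For general $w$, replace $w$ by $w\one_{\{|w|\le N\}}$. By \eqref{eq:good}, the error tends to $0$ as $N\to\infty$, uniformly in $m$.

Next, since $h$ is bounded below,
\[
\sum_j\KL(\rho_{t_{j+1}}\,\|\,\rho_{t_j})\le C\sum_j\|h_{t_{j+1}}-h_{t_j}\|^2_{L^2(\mu)}\le C\eps .
\]
Put $\lambda_t=(t_{j+1}-t)/\eps$, and let $\bar v_t$ be the average of $\dot\gamma$ over $[t,t_{j+1}]$. Theorem~\ref{thm:one}(d) gives
\[
\sum_j\KL(\pi_j\,\|\,\sigma_j)\le C\eps+\EE\big[\lambda_t\,\bar v_t\cdot A_j(\gamma_t)\dot\gamma_t\big].
\]
The curves stay in $\supp\mu$, so $|\lambda_t\bar v_t|\le C/\eps$. By \eqref{eq:Abound}, the event $\{\gamma_t\in O\}$ contributes at most $C\eps^{-2}\|v\|\,\mu(O)^{1/2}\to0$.

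On the complementary event we use that $|\bar v_t|\le\gamma^*_t$ and that $\bar v_t\to\dot\gamma_t$ almost everywhere. By \eqref{eq:dom}, we may replace $\bar v_t$ by $\dot\gamma_t=v_t(\gamma_t)$. By \eqref{eq:cov}, the expectation is then at most $\int_0^1\lambda_t\int|v_t|^2\dd\rho_t\dd t+o(1)$. Since $\lambda$ converges weakly-$*$ to $1/2$, this proves the first bound in \eqref{eq:ent}.

For the second bound, apply Theorem~\ref{thm:one}(d) to the time-reversed curves. The event $\{\gamma_t\in O\}$ is treated as before, and the rest is at most $C\,\EE[(\Lambda\one_{O^c})(\gamma_t)\,\sM]\le C$.

Combining \eqref{eq:ent}, Theorem~\ref{thm:one}(a) and the Donsker--Varadhan inequality, we also obtain
\begin{equation}\label{eq:second}
\int|x-y|^2\dd\pi_j\le4\eps\Big(\KL(\pi_j\,\|\,\sigma_j)+\frac d2\log2\Big)\le C\eps .
\end{equation}

\step{3} \emph{The limit of the Dirichlet forms.} We identify a family of functions $a=(a_j)_{0\le j<m}$ with the step function equal to $a_j$ on $[t_j,t_{j+1})$. A smooth $f(t,x)$ is discretized by $f_j=f(t_j,\cdot)$. Define
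\[
\cE^m(a,b)=\frac12\sum_j\int\delta a_j\,\delta b_j\dd\sigma_j,\qquad\cE(a,b)=\frac12\int_0^1\!\!\int Da_t\cdot Db_t\dd\rho_t\dd t,
\]
and write $\cE^m(a)=\cE^m(a,a)$ and $\cE(a)=\cE(a,a)$. For smooth $f$, Taylor's formula and Theorem~\ref{thm:one}(a),(b) give
\begin{equation}\label{eq:limsup}
\limsup\cE^m(f)\le\tfrac12\|\nabla f\|^2=\cE(f)+\tfrac12\|\nabla f-Df\|^2 .
\end{equation}

Let $a^m$ be uniformly bounded, let $a^m\to a$ weakly in $L^2({\rm d}t\otimes\mu)$, and suppose that $E=\limsup\cE^m(a^m)$ is finite. We will prove that $a\in L^2({\rm d}t;H^1(\mu))$, that
\begin{equation}\label{eq:liminf}
\cE(a)\le E,
\end{equation}
and that, for every smooth $f$,
\begin{equation}\label{eq:bilinear}
\limsup\big|\cE^m(a^m,f)-\cE(a,f)\big|\le\sqrt{E/2}\;\|\nabla f-Df\| .
\end{equation}

Write $a_j$ for $a_j^m$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\rho_{t_j})$. Then $\cE^m(a^m)=\sum_j\langle a_j,(I-K_j)a_j\rangle$. Let $\Var_x$ and $\Cov_x$ refer to $Y\sim\kappa_j(x,\cdot)$. Since $0\le K_j\le I$,
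\begin{equation}\label{eq:spec}
\langle a_j,(I-K_j)a_j\rangle\le\langle a_j,(I-K_j^2)a_j\rangle=\int\Var_x(a_j(Y))\,\rho_{t_j}({\rm d}x)\le2\langle a_j,(I-K_j)a_j\rangle .
\end{equation}
The function $F_j=K_ja_j$ is $C^\infty$ on all of $\R^d$, with $\nabla F_j(x)=\eps^{-1}\Cov_x(a_j(Y),Y)$. Hence $|\nabla F_j|\le C/\eps$, and for every vector $w$,
\begin{equation}\label{eq:grad}
|w\cdot\nabla F_j(x)|^2\le\frac{\Var_x(a_j(Y))}{\eps}\;w\cdot A_j(x)w .
\end{equation}
Also $\sum_j\eps\|F_j-a_j\|^2_{L^2(\rho_{t_j})}\le\eps\,\cE^m(a^m)\to0$, so $F\to a$ weakly.

Let $V$ be a finite sum $\sum_i\zeta_i(t)V_i(x)$ with continuous $\zeta_i$, and put $w=V/h$. Then
\[
-\int_0^1\!\!\int a\,\dv V\dd\mu\dd t=\lim\int_0^1\!\!\int w_t\cdot\nabla F_j\dd\rho_t\dd t .
\]
The set $O$ contributes at most $C_V\eps^{-1}\mu(O)^{1/2}\to0$. By \eqref{eq:spec}, \eqref{eq:grad} and Cauchy--Schwarz, the rest is bounded in absolute value by
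\[
\big(2\cE^m(a^m)\big)^{1/2}\Big(\int_0^1\!\!\int_{O^c}w_t\cdot A_jw_t\;\frac{h_t}{h_{t_j}}\dd\rho_t\dd t\Big)^{1/2}.
\]
The ratio $h_t/h_{t_j}$ is bounded and tends to $1$ in measure, so \eqref{eq:dom} removes it. Then \eqref{eq:cov} yields
\[
\Big|\int_0^1\!\!\int a\,\dv V\dd\mu\dd t\Big|\le\sqrt{2E}\;\|V/h\| .
\]
By density, this holds for every $V$ in the domain of $\dv$ acting on $L^2({\rm d}t\otimes\mu)$. As $D$ is closed, $a\in L^2({\rm d}t;H^1(\mu))$. The domain of $\dv$ is dense in $\Pi L^2$, so we may let $V\to h\,Da$. This gives \eqref{eq:liminf}.

To prove \eqref{eq:bilinear}, pass to a subsequence along which $\cE^m(a^m,f)\to B$. Apply \eqref{eq:liminf} to $a^m+\lambda f$ and use \eqref{eq:limsup}. For all $\lambda\in\R$ we get
\[
2\lambda\big(\cE(a,f)-B\big)\le E+\tfrac12\lambda^2\|\nabla f-Df\|^2 .
\]
Optimizing in $\lambda$ gives \eqref{eq:bilinear}.

\step{4} \emph{The laws $\widehat R^m$ are tight.} The initial law is fixed, and the Brownian bridges deviate from linear interpolation by $o(1)$, uniformly in time and in probability. It therefore suffices to control the modulus of continuity of the chain $X_j=X_{t_j}$.

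Put $\ell=16\eps\log m$ and $\xi(x,y)=(y-x)\one_{\{|y-x|^2\le\ell\}}$. By Theorem~\ref{thm:one}(a), the set $U=\{|y-x|^2>\ell\}$ has $\sigma_j(U)\le Cm^{-4}$. The entropy inequality gives
\[
\pi_j(U)\log m\le\KL(\pi_j\,\|\,\sigma_j)+m\,\sigma_j(U),
\]
so $\sum_j\pi_j(U)\to0$. We may thus replace the increments of the chain by $\xi_j=\xi(X_j,X_{j+1})$. The pointwise inequality $p\le2q+2(\sqrt p-\sqrt q)^2$ gives
\begin{equation}\label{eq:fourth}
\sum_j\E|\xi_j|^4\le2\sum_j\int|\xi|^4\dd\sigma_j+2\ell^2\sum_j\KL(\pi_j\,\|\,\sigma_j)\le C\eps .
\end{equation}

Let $b_j^\pm=\E[\xi(X_j,X_{j\pm1})\mid X_j]$ and $s_j=\sum_\pm\E[|\xi(X_j,X_{j\pm1})|^2\mid X_j]$, omitting undefined terms. Since $\xi$ is antisymmetric,
\[
2\xi_j=(\xi_j-b_j^+)-(-\xi_j-b_{j+1}^-)+(b_j^+-b_{j+1}^-).
\]
The first bracket is a martingale difference, and the second is one in reversed time. Their conditional variances are at most $s_j$ and $s_{j+1}$, and both brackets are bounded by $2\sqrt\ell$. Summing the third bracket over consecutive indices gives a sum of terms $b_j^+-b_j^-$, up to an error $2\sqrt\ell$.

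Let $H_j$ be the Hellinger distance between the conditional laws of $X_{j+1}$ and of $X_{j-1}$ given $X_j$. Then $|b_j^+-b_j^-|\le H_j\sqrt{2s_j}$. Compare both conditional laws with $\kappa_j(X_j,\cdot)$. The chain rule for $\KL$ and \eqref{eq:ent} give $\E\sum_jH_j^2\le C$. By \eqref{eq:fourth}, $\E\sum_js_j^2/\eps\le C$. For every set $J$ of at most $r/\eps$ indices,
\[
\sum_{j\in J}s_j\le\sqrt r\Big(\sum_js_j^2/\eps\Big)^{1/2},\qquad
\sum_{j\in J}|b_j^+-b_j^-|\le\Big(2\sum_jH_j^2\Big)^{1/2}\Big(\sum_{j\in J}s_j\Big)^{1/2}.
\]
So the remainder and the predictable variations of both martingales are equicontinuous in probability. The jumps of the martingales tend to zero, so they are $C$-tight by \cite[VI.4.13 and VI.3.26]{JS}. This proves tightness.

\step{5} \emph{Every limit point satisfies \eqref{eq:mp}.} Let $Q$ be a limit point, and pass to a subsequence converging to it. The marginals of $Q$ are $\rho_t$. Fix $s<t$ and a continuous $\mathcal F_s$-measurable function $F:\Omega\to[0,1]$. Put $j_0=\lceil ms\rceil$ and $j_1=\lfloor mt\rfloor$. For $j_0\le j\le j_1$ let
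\[
a_j(x)=\E_{\widehat R^m}[F\mid X_{t_j}=x].
\]
All sums in this step run over $j_0\le j<j_1$, and $a^m$ is the family $(a_j)$ extended by zero outside this range.

By the Markov property, $a_{j+1}(y)$ is the conditional mean of $a_j(x)$ given $y$ under $\pi_j$. Hence $\sum_j\int(a_j(x)-a_{j+1}(y))^2\dd\pi_j$ telescopes and is at most $1$. By \eqref{eq:spec}, the symmetry of $\sigma_j$ and \eqref{eq:ent},
\[
\cE^m(a^m)\le\sum_j\int\big(a_j(x)-a_{j+1}(y)\big)^2\dd\sigma_j\le2+2\sum_j\Hel^2(\pi_j,\sigma_j)\le C .
\]
Passing to a further subsequence, we may assume that $a^m\to a$ weakly. Then $0\le a\le1$, and $a\in L^2({\rm d}t;H^1(\mu))$ by Step 3.

Let $f$ be smooth on $[0,1]\times\R^d$. The expectation of $F\cdot\big(f_{j_1}(X_{t_{j_1}})-f_{j_0}(X_{t_{j_0}})\big)$ under $\widehat R^m$ equals $\sum_j\int a_j(x)(f_{j+1}(y)-f_j(x))\dd\pi_j$. Using \eqref{eq:second}, we get
\begin{equation}\label{eq:tele}
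\E_Q\big[F\cdot\big(f(t,X_t)-f(s,X_s)\big)\big]=\int_s^t\!\!\int a\,\partial_rf\dd\rho_r\dd r+\lim\sum_j\int a_j(x)\,\delta f_j\dd\pi_j .
\end{equation}

\medskip\noindent\underline{\bf Step 5.1:} \emph{Replacing $\pi_j$ by a tilt of $\sigma_j$.} Fix $\iota\in(0,1)$. By \eqref{eq:approx} and a smooth truncation, there is a smooth $\vartheta(r,x)$ with $\|\vartheta\|_\infty\le\|\theta\|_\infty+1$ and $\|\nabla\vartheta-v\|\le\iota$. Put $q_j=e^{\delta\vartheta_j}\sigma_j$. By the symmetry of $\sigma_j$,
\[
\KL(\pi_j\,\|\,q_j)=\KL(\pi_j\,\|\,\sigma_j)-\int\vartheta_j\dd(\rho_{t_{j+1}}-\rho_{t_j})+\int(\cosh\delta\vartheta_j-1)\dd\sigma_j .
\]
These quantities are nonnegative, so we may bound their sum by the sum over all $0\le j<m$. By \eqref{eq:ent}, \eqref{eq:ce}, \eqref{eq:limsup} and Theorem~\ref{thm:one}(a),
\[
\limsup\sum_j\Hel^2(\pi_j,q_j)\le\frac12\|v\|^2-\int_0^1\!\!\int\nabla\vartheta\cdot v\dd\rho_r\dd r+\frac12\|\nabla\vartheta\|^2\le\frac{\iota^2}2 .
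\]
Moreover, $\sum_j\int(\delta f_j)^2\dd(\pi_j+q_j)\le C_f$, by \eqref{eq:second} and the bound on $\|\vartheta\|_\infty$. By Cauchy--Schwarz, replacing $\pi_j$ by $q_j$ in \eqref{eq:tele} therefore costs at most $C_f\iota+o(1)$. Expanding the exponential gives
\[
\sum_j\int a_j(x)\,\delta f_j\dd q_j=\sum_j\int a_j(x)\,\delta f_j\,(1+\delta\vartheta_j)\dd\sigma_j+o(1).
\]

\medskip\noindent\underline{\bf Step 5.2:} \emph{Passing to the limit.} We use the symmetry of $\sigma_j$ and the identity
\[
\big(a(x)+a(y)\big)\,\delta f\,\delta\vartheta=\delta(af)\,\delta\vartheta+\delta(a\vartheta)\,\delta f-\delta a\,\delta(f\vartheta).
\]
They show that the last sum equals
\[
-\cE^m(a^m,f)+\cE^m(a^mf,\vartheta)+\cE^m(a^m\vartheta,f)-\cE^m(a^m,f\vartheta).
\]
Apply \eqref{eq:bilinear} to each of the four terms. By \eqref{eq:limsup}, the energies of $a^m$ and $a^m\vartheta$ have upper limit at most $C$, and that of $a^mf$ at most $C_f$. Since $\Pi v=v$, we have $\|\nabla\vartheta-D\vartheta\|\le\iota$ and $\|D\vartheta-v\|\le\iota$. Also
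\[
\|\nabla(f\vartheta)-D(f\vartheta)\|\le C\|\nabla f-Df\|+C_f\iota .
\]
So, up to an error $C\|\nabla f-Df\|+C_f\iota$, we may replace $\cE^m$ by $\cE$ and $a^m$ by $a$. By the product rule, the last three terms then add up to $\iint a\,Df\cdot D\vartheta\dd\rho_r\dd r$. Letting $\iota\to0$ in \eqref{eq:tele}, we obtain
\begin{multline}\label{eq:final}
\Big|\E_Q\big[F\cdot\big(f(t,X_t)-f(s,X_s)\big)\big]-\int_s^t\!\!\int\Big(a\,\partial_rf+a\,v\cdot Df-\frac12Da\cdot Df\Big)\dd\rho_r\dd r\Big|\\
\le C\|\nabla f-Df\|,
\end{multline}
where $C$ does not depend on $f$.

Now let $\varphi$ solve \eqref{eq:bwd} on $[0,t]$, and extend it to $[0,1]$ by repeated reflection in time. Mollify $\varphi$ in time, approximate the result by a polynomial in time with coefficients in $H^1(\mu)$, and apply \eqref{eq:approx} to the coefficients. This produces smooth $f$ with $f\to\varphi$ in $H^1({\rm d}t;L^2(\mu))$ and $\|\nabla f-D\varphi\|\to0$. The right side of \eqref{eq:final} then tends to $0$, and we may replace $f$ by $\varphi$ on the left.

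Finally, take $\psi=a_rg_r$ in \eqref{eq:bwd}. Since $D\psi=g_r(Da_r-2a_rv_r)$, the inner integral in \eqref{eq:final}, with $\varphi$ in place of $f$, vanishes for almost every $r\in(s,t)$. Thus $\E_Q[F\cdot(\varphi_t(X_t)-\varphi_s(X_s))]=0$ for all $F$, which is \eqref{eq:mp}.

\step{6} \emph{Conclusion.} Good sequences exist, so Steps 4 and 5 show that $R^*$ exists and that $\widehat R^m\to R^*$ along every good sequence. By Step 1, this proves (ii).

For (i), let $d_k$ be the largest bounded-Lipschitz distance between $\widehat R^m$ and $R^*$ over $2^k\le m<2^{k+1}$. Then $d_k\to0$ along each $\mathcal K_\beta$. Since $\beta$ is arbitrary, the Ces\`aro means of $(d_k)$ tend to $0$. By the Koopman--von Neumann lemma, $d_k\to0$ along a set $\mathcal K$ of natural density one. The set $S=\{m:\lfloor\log_2m\rfloor\in\mathcal K\}$ has logarithmic density one. \qed

\subsection{Proof of Theorem~\ref{thm:one} (one interval)}\label{sec:one}

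We use the representation \eqref{eq:self} throughout.

\step{1} \emph{Proof of (a).} The operator $K$ is a self-adjoint contraction on $L^2(\nu)$. Since $G$ has a positive Fourier transform,
\[
\langle f,Kf\rangle=\iint G(x-y)f(x)f(y)\,\alpha({\rm d}x)\,\alpha({\rm d}y)\ge0 .
\]
The Fourier transform of $e^{-|z|^2/4\eps}$ is pointwise at most $2^{d/2}\widehat G$. Therefore
\[
\int e^{|x-y|^2/4\eps}\dd\sigma=\iint e^{-|x-y|^2/4\eps}\dd\alpha\dd\alpha\le2^{d/2}\iint G(x-y)\dd\alpha\dd\alpha=2^{d/2}.
\]

\step{2} \emph{Proof of (b).} Put $z=y-x$. The matrix kernel $-\nabla^2G(z)=(\eps^{-1}I-\eps^{-2}zz^\top)G(z)$ has the positive semidefinite Fourier transform $\xi\xi^\top\widehat G(\xi)$. Pairing it with the vector measure $w\alpha$ in both variables gives
\[
\int(w(x)\cdot z)(w(y)\cdot z)\dd\sigma\le\eps\int w(x)\cdot w(y)\dd\sigma\le\eps\int|w|^2\dd\nu .
\]
Replacing $w(y)$ by $w(x)$ on the left costs at most $\|w\|_\infty{\rm Lip}(w)\int|z|^3\dd\sigma$. By (a), the last integral is at most $C\eps^{3/2}$.

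\step{3} \emph{Proof of (c).} By scaling, take $\eps=1$. For every unit cube $Q$,
\begin{equation}\label{eq:cube}
e^{-d/2}\alpha(Q)^2\le\sigma(Q\times Q)\le\nu(Q).
\end{equation}
Let $U(x)=\int e^{-|x-y|^2/4}\alpha({\rm d}y)$. Sum over a tiling by unit cubes and apply Cauchy--Schwarz:
\[
U(x)^2\le C\sum_Qe^{-{\rm dist}(x,Q)^2/4}\,\nu(Q)\le CN_4(x).
\]
The inequality $|y-y'|^2\ge\frac12|x-y'|^2-|x-y|^2$ gives $u(y)\le e^{|x-y|^2/2}U(x)$. Consequently
\[
u(x)=\int e^{-|x-y|^2/2}\,\frac{\nu({\rm d}y)}{u(y)}\ge\frac{N_{1/2}(x)}{L\,U(x)} .
\]
Combining the two bounds,
\[
\int e^{|x-y|^2/4}\,\kappa(x,{\rm d}y)=\frac{U(x)}{u(x)}\le C\,\frac{N_4(x)}{N_{1/2}(x)} .
\]
Since $\|A(x)\|\le\int|x-y|^2\kappa(x,{\rm d}y)$, Jensen's inequality gives (c).

\step{4} \emph{Proof of (d).} The log-density of $\sigma$ with respect to $\nu\otimes\nu'$ is $-|x-y|^2/2\eps$ plus a bounded function of $x$ and a bounded function of $y$. So $\pi_\eps(\nu,\nu')$ minimizes $\KL(\cdot\,\|\,\sigma)$ among the couplings of $\nu$ and $\nu'$.

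Given $\gamma$, draw $X$ from $\kappa(\gamma_0,\cdot)$. Then $(X,\gamma_\eps)$ is such a coupling. Since $\sigma({\rm d}x,{\rm d}y)=\nu({\rm d}y)\kappa(y,{\rm d}x)$, the chain rule and the convexity of $\KL$ give
\[
\KL\big(\pi_\eps(\nu,\nu')\,\|\,\sigma\big)\le\KL(\nu'\,\|\,\nu)+\E\,\KL\big(\kappa(\gamma_0,\cdot)\,\|\,\kappa(\gamma_\eps,\cdot)\big).
\]
The kernels form an exponential family with log-partition function
\[
\Phi(y)=\log\int e^{x\cdot y/\eps-|x|^2/2\eps}\,\alpha({\rm d}x),\qquad\nabla^2\Phi=A/\eps .
\]
The last divergence therefore equals $\Phi(\gamma_\eps)-\Phi(\gamma_0)-\nabla\Phi(\gamma_0)\cdot(\gamma_\eps-\gamma_0)$. This is the increment over $[0,\eps]$ of the function $r\mapsto\Phi(\gamma_r)+\nabla\Phi(\gamma_r)\cdot(\gamma_\eps-\gamma_r)$, whose derivative is $\eps^{-1}(\gamma_\eps-\gamma_r)\cdot A(\gamma_r)\dot\gamma_r$. \qed

\subsection{Proofs of Corollary~\ref{cor} and Theorem~\ref{thm:counter}}\label{sec:rest}

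\begin{proof}[Proof of Corollary~\ref{cor}]
Apply Theorem~\ref{thm:main} with $\Psi=0$ and $\rho_0=\mu$, so that $P_{0,t}=e^{t\Delta_\mu/2}$. Write $K=K^\mu_{1/m}$. If $n/m\to t\in[0,1]$ with $n\le m$, convergence of the two-time marginals shows that $K^n\to e^{t\Delta_\mu/2}$ in the weak operator topology. For $t<1/2$ the convergence is strong, because $\|K^nf\|^2=\langle f,K^{2n}f\rangle$. Taking products gives all $t\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
We build a sequence of valleys of low density. The diffusion crosses all of them, but each one blocks the bridge at one particular step size.

\step{1} \emph{The measure.} For $k\ge2$ let $m_k=\lceil e^{3\cdot4^k}\rceil$ and $\eps_k=1/m_k$. Define $R_k\ge2^k$ by $\eps_k=e^{-3R_k^2}$, and put $x_k=2^{-k}$. Dropping the index $k$, use the coordinate $y=(x-x_k)/\sqrt\eps$ and define
\[
w=\begin{cases}R^{-1/2}\sqrt\eps,&|y|\le2R^{-1}\log R,\\[2pt]R^2\sqrt\eps,&2R^{-1}\log R<|y|<R.\end{cases}
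\]
The intervals $\{|y|\le R+1\}$ are disjoint for different $k$. Put $w=1$ on the rest of $[-1,1]$, and let $\mu$ be proportional to $w\dd x$. Then $0<w\le1$, and
\[
\int\frac{{\rm d}x}w\le2+\sum_k\Big(\frac{4\log R_k}{\sqrt{R_k}}+\frac2{R_k}\Big)<\infty .
\]

\step{2} \emph{The diffusion crosses the origin.} We have $\int|f'|\dd x\le(\int w^{-1}\dd x)^{1/2}(\int|f'|^2w\dd x)^{1/2}$. So by \eqref{eq:approx}, every element of $H^1(\mu)$ has a continuous representative, and $\chi=\one_{(0,1]}\notin H^1(\mu)$.

Suppose that $R^*(X_0<0<X_1)=0$. Then $e^{\Delta_\mu/2}\chi\le\chi$, and equality holds because both sides have the same integral. This would put $\chi$ in $H^1(\mu)$. Hence $R^*(X_0<0<X_1)>0$.

\step{3} \emph{The bridge $\widehat R^{m_k}$ does not cross $x_k$.} Work in the coordinate $y$, and multiply the measure by a constant so that it becomes $\nu=w\dd y$. The relations \eqref{eq:self} and \eqref{eq:cube} still hold, with $G(z)=e^{-z^2/2}$.

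By \eqref{eq:cube}, every unit interval has $\alpha$-mass at most $C$. So $u\le C$, and hence $\alpha\ge c\nu$. For $|y|<R$, integrating over the nearer of the two intervals $\pm[R,R+1/R]$ gives $u(y)\ge cR^{-1}e^{-(R-|y|)^2/2}$. Therefore
\[
\alpha({\rm d}y)\le CR\,w(y)\,e^{(R-|y|)^2/2}\dd y\qquad\text{on }(-R,R).
\]
We bound the $\sigma$-mass of the pairs of points that lie on opposite sides of $y=0$.
\begin{itemize}
\item Pairs with both points outside $(-R,R)$ have mass at most $Ce^{-2R^2}=C\eps^{2/3}$.
\item Pairs with both points inside have mass at most $\alpha((-R,R))^2\le CR^8\eps\,e^{R^2}=CR^8\eps^{2/3}$.
\item For $y\ge0$ we have $\int_{(-\infty,-R]}G(y-y')\,\alpha({\rm d}y')\le Ce^{-(R+y)^2/2}$, and the symmetric bound holds for $y\le0$. So pairs with exactly one point inside have mass at most
\[
CR\int_0^Rw(y)\,e^{-2Ry}\dd y\le C\sqrt\eps\,\big(R^{-1/2}+R^{-2}\big).
\]
\end{itemize}
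The total is $o(\sqrt\eps)$. Returning to the probability measure $\mu$ multiplies masses by $O(\sqrt\eps)$. So each step of the chain crosses $x_k$ with probability $o(\eps_k)$, and a union bound over the $m_k$ steps gives
\[
\widehat R^{m_k}(X_0<x_k<X_1)\to0 .
\]

\step{4} \emph{Conclusion.} Since $x_k\to0$, the portmanteau theorem shows that every weak limit point of $\widehat R^{m_k}$ gives zero mass to $\{X_0<0<X_1\}$. By Step 2, $\widehat R^{m_k}$ does not converge to $R^*$. By Theorem~\ref{thm:main}(i), another subsequence does converge to $R^*$. So the full sequence has no limit.
\end{proof}

\end{document}
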